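# Hiding a Sparse Cut from PageRank Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen, Chung and Lang showed that a set of conductance $\Phi$ and volume $k$ leaves enough of a trace in one personalized PageRank vector to yield a cut of conductance $O(\sqrt{\Phi\log k})$. We show that the square root reflects information missing from the vectors, so better rounding cannot remove it. For every small $\Phi$ we construct two simple regular graphs on one vertex set. The first has a bisection of conductance at most $\Phi$, and every cut of the second has conductance $\Omega(\sqrt\Phi)$. Yet from 99% of the starting vertices, the two graphs have exactly the same PageRank vectors for every teleport probability. If a fraction $\delta\in[\Phi,1/4]$ of the starting vertices may be exceptional, the largest possible conductance of the second graph is $\Theta(\sqrt{\delta\Phi})$. We also prove that an algorithm which sees an $n$-vertex graph only through its PageRank vectors can need $\Omega(\Phi^4n)$ adaptively chosen starting vertices to find a cut of conductance $o(\sqrt\Phi)$.

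## 1 Introduction

Many partitioning algorithms work in two stages: they diffuse probability from a few vertices, and then round the resulting vectors to a cut. In the algorithm of Andersen, Chung and Lang [1], the first stage computes a PageRank vector and the second is a sweep. For a set of conductance $\Phi$ and volume $k$, occupying at most two thirds of the graph's volume, many starting vertices lead to a cut of conductance $O(\sqrt{\Phi\log k})$.

The first stage has recently become much faster [6, 11], with no gain in conductance. Other walk-based methods remove the logarithm at some cost in volume [10, 15], but keep the square root. One could hope to do better by extracting more from PageRank. We might use many starting vertices, give some of them negative weight, vary the teleport probability, and replace the sweep by an arbitrary computation. The hope is reasonable, since the PageRank vectors of a single vertex determine the entire graph whenever they span the whole space.

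The known hard instances leave this possibility open. Zhu, Lattanzi and Mirrokni [16] give one for sweeps over a single PageRank vector. Chan, Kwok and Lau [4] show that diffusions from one vertex miss the small sparse sets of a noisy hypercube, because their level sets are Hamming balls. Guattery and Miller [8] prove polynomial lower bounds for rounding the first eigenvectors, and Gunluk and Oliveira [9] recently did so for sweeps over a whole eigenbasis. Product graphs, which underlie several of these results, are easy with two starting vertices. In a noisy hypercube, or in the product of a cycle and an edge, the sparse cut is the positive support of the difference of two PageRank vectors.

In this paper we construct graphs in which the vectors do not contain the cut. The graphs are simple, unweighted and regular, and can be arbitrarily large for each $\Phi$. We prove the following results.

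- For $\Phi\le\delta\le1$, there are two graphs whose PageRank vectors agree exactly, for all teleport probabilities, from all but a fraction $\delta$ of the starting vertices. One has a bisection of conductance at most $\Phi$, and the other has conductance $\Omega(\sqrt{\delta\Phi})$ (Theorem 2). For $\delta\le1/4$ this is optimal up to a constant factor (Theorem 3).
- There is a graph with a bisection of conductance at most $\Phi$ in which no choice of $c\Phi^4n$ starting vertices helps, where $c>0$ is an absolute constant. Every cut that classifies each vertex by its entries in their PageRank vectors has conductance $\Omega(\sqrt\Phi)$ (Theorem 4).
- The same bound holds for adaptive algorithms with unlimited computing time, provided that they access the graph only through the PageRank vectors of $c\Phi^4n$ vertices. They may even propose exponentially many cuts and keep the best one (Theorem 5).

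Thus, for algorithms of this kind, the guarantee in [1] can be improved by at most its factor $\sqrt{\log k}$. For any fixed $\gamma\in(0,1)$, on the order of $n^{1-\gamma}$ starting vertices can still leave an approximation ratio of $\Omega(n^{\gamma/8})$. To our knowledge, no polynomial lower bound was known for arbitrary rounding of PageRank vectors.

The main ingredient is a *switch*. This is a subgraph whose minimum cut can be changed by a large factor, with no effect at any vertex or time on a walk that starts outside it. Rewiring a graph around an invariant subspace goes back to Godsil and McKay [7], who use vectors that are constant on the cells of a partition. We use instead the piecewise linear functions of the finite element method. We arrange the switches along 2-lifts [2, 14], and the way that we move a twist around the graph follows Cai, Fürer and Immerman [3]. The idea of defeating a class of rounding rules by giving vertices identical coordinates appears in [8].

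## 2 Preliminaries

Graphs are undirected and have no isolated vertices. We write $A$ for the adjacency matrix, $D$ for the diagonal matrix of degrees $d(v)$, and $W=\frac12(I+D^{-1}A)$ for the lazy walk matrix. Vectors are rows, and $\chi_v$ and $\chi_S$ are indicator vectors. The matrix $f\otimes g$ has entries $f(x)g(y)$, and $f^{\otimes2}=f\otimes f$. All implicit constants are absolute.

### 2.1 PageRank vectors

For a teleport probability $\alpha\in(0,1]$ and a real starting vector $s$, the PageRank vector is

$$\mathrm{pr}_\alpha(s)=\alpha\sum_{t\ge0}(1-\alpha)^t\,sW^t. \tag{1}$$

It is linear in $s$. Comparing coefficients in this power series gives the following fact.

**Proposition 1.** *Two graphs on one vertex set have the same vector $\mathrm{pr}_\alpha(\chi_v)$ for every $\alpha$ if and only if they have the same vector $\chi_vW^t$ for every $t\ge0$.*

Our results therefore apply equally to the heat kernel and to any other fixed weighting of walk lengths.

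### 2.2 Conductance, rounding, and expanders

Let $\mathrm{vol}(S)$ be the sum of the degrees in $S$, and let $\partial(S)$ be the set of edges leaving $S$. For a nonempty proper subset $S$ of $V$, put

$$\Phi(S)=\frac{|\partial(S)|}{\min(\mathrm{vol}(S),\mathrm{vol}(V\setminus S))},\qquad \Phi_G=\min_S\Phi(S).$$

In a $d$-regular graph, the *Lovász–Simonovits curve* [13] of a vector is the piecewise linear function whose value at $jd$ is the sum of the $j$ largest entries.

**Definition 1.** *Let $T\subseteq V$. Vertices $u,u'$ are $T$-equivalent if $\mathrm{pr}_\alpha(\chi_v)(u)/d(u)=\mathrm{pr}_\alpha(\chi_v)(u')/d(u')$ for all $v\in T$ and all $\alpha$. A set is determined by $T$ if it is a union of $T$-equivalence classes.*

This includes the degree-normalized threshold sets of all linear combinations of PageRank vectors started in $T$, and all Boolean combinations of such sets. One well-chosen vertex is enough to reach the square root, as we verify in the Appendix.

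**Proposition 2.** *Every connected graph has a vertex $v$ and a set $S$ determined by $\{v\}$ with $\Phi(S)\le2\sqrt{\Phi_G}$.*

A graph has *expansion* $\lambda$ if every set $X$ containing at most half of its vertices has at least $\lambda|X|$ outgoing edges. Given $\eta:E(H)\to\mathbb Z_2$, the *2-lift* $H_\eta$ has vertex set $V(H)\times\mathbb Z_2$. It joins $(a,i)$ to $(a',i')$ when $aa'\in E(H)$ and $i+i'=\eta(aa')$.

Marcus, Spielman and Srivastava [14, proof of Theorem 5.5] show that every regular bipartite Ramanujan graph has a Ramanujan 2-lift. A cubic Ramanujan graph has second eigenvalue at most $2\sqrt2$, and hence expansion $(3-2\sqrt2)/2>1/12$. Starting from $K_{3,3}$, we obtain the following.

**Proposition 3.** *For each $N\in\{6,12,24,\dots\}$ there are a cubic graph $H$ on $N$ vertices and a map $\eta^*$ such that $H$ and $H_{\eta^*}$ both have expansion $1/12$.*

## 3 A switch that random walks cannot see

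We first work with weights. For a symmetric matrix $w$, let

$$\Delta_wf(x)=\sum_yw(x,y)\,(f(y)-f(x)).$$

Fix $\beta=1/32$. Call a vertex set *firm* if every partition of it into two nonempty parts has weight at least $\beta/2$ between the parts.

Let $K\ge16$ be a sufficiently large constant power of two. Let $\ell=2^J$ with $J\ge2$, and put $h=2J$ and $s_j=2^{\min(j,h-j)}$. The vertex set $Q$ of the switch consists of the following disjoint pieces.

- There are *plateaus* $P_0,\dots,P_h$, of sizes $m_j=|P_j|$. The plateaus $P_0$ and $P_h$ are single vertices, called the *doors*. For $0<j<h$ we have $m_j=Ks_j$, and $P_j$ is divided into equal halves $P_j^-$ and $P_j^+$.
- For $1\le j\le h-2$ there is a *ramp* $R_j=\{x_{j,1},\dots,x_{j,s_j}\}$, placed between $P_j$ and $P_{j+1}$. All other $R_j$ are empty.

Thus $|Q|=O(\ell)$. Let $Q^-$ consist of $P_J^-$ and all pieces of index less than $J$, and let $Q^+=Q\setminus Q^-$.

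Define functions $\varphi_0,\dots,\varphi_h$ by setting $\varphi_j=1$ on $P_j$,

$$\varphi_{j+1}(x_{j,i})=\frac{2i-1}{2s_j},\qquad \varphi_j(x_{j,i})=1-\frac{2i-1}{2s_j},$$

and all remaining values to zero. Let $U$ be their span. Its members are constant on plateaus and linear along ramps. It contains the all-ones vector $\sum_j\varphi_j$ and the indicators $\varphi_0,\varphi_h$ of the doors.

**Theorem 1.** *There are nonnegative symmetric weights $w^{\rm on}$ and $w^{\rm off}$ on $Q$, with zero diagonal, that have the following properties.*

1. *They have the same row sums and differ only on pairs inside $P_J$. For every $f\in U$, we have $\Delta_{w^{\rm on}}f=\Delta_{w^{\rm off}}f\in U$.*
2. *The row sum is $\beta$ at each door, and lies in $[2\beta,4\beta]$ elsewhere.*
3. *The sets $Q^-$ and $Q^+$ are firm in both states. Under $w^{\rm on}$ all of $Q$ is firm, while under $w^{\rm off}$ the weight between $Q^-$ and $Q^+$ is $O(1/\ell)$.*
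4. *For some integer $B=\Theta(\ell^7)$, the number $\beta$ and all the weights are even multiples of $1/B$.*

The proof rests on the series law. On a function that is linear along it, a path of $s$ unit edges acts like one edge of weight $1/s$ between its ends, although it costs $s$ times more to cut. We will find light edges that preserve $U$, and then exchange some of them for heavy paths. The difficulty is to preserve $U$ exactly while keeping the weights symmetric and nonnegative.

Put $\mu_j=\sum_x\varphi_j(x)$ and $\nu_j=\langle\varphi_j,\varphi_{j+1}\rangle$. Since $\mu_j=m_j+(|R_{j-1}|+|R_j|)/2$, we have

$$m_j\le\mu_j\le\Big(1+\frac{3}{2K}\Big)m_j,\qquad \nu_j\le\frac{|R_j|}4. \tag{2}$$

For each $j$, and for each ramp vertex $x$, define

$$\theta_j=\sum_i\frac{\langle\varphi_j,\varphi_i\rangle}{m_i}\chi_{P_i},\qquad \xi_x=\chi_x-\sum_i\frac{\varphi_i(x)}{m_i}\chi_{P_i}.$$

Taking inner products with each $\varphi_i$ shows that $\varphi_j-\theta_j$ and $\xi_x$ are orthogonal to $U$. The value of $\theta_j$ lies in $[1,2]$ on $P_j$. It equals $\nu_{j-1}/m_{j-1}$ on $P_{j-1}$ and $\nu_j/m_{j+1}$ on $P_{j+1}$, and is zero elsewhere.

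Let $c_j=1/s_j$ for $1\le j\le h-2$, let $c_0=c_{h-1}=\beta$, and let $c_{-1}=c_h=0$. Set

$$\kappa_j=\frac{c_j}{\mu_j\mu_{j+1}},\qquad \gamma_j=\frac{c_{j-1}+c_j}{\mu_j^2},$$

and consider the symmetric matrix

$$Y=-\sum_{j=0}^{h-1}c_j\Big(\frac{\varphi_j}{\mu_j}-\frac{\varphi_{j+1}}{\mu_{j+1}}\Big)^{\otimes2}+\sum_{j=0}^h\gamma_j\Big[(\varphi_j-\theta_j)^{\otimes2}-2m_j\sum_{x\in R_{j-1}\cup R_j}\xi_x^{\otimes2}\Big].$$

The first sum has its range in $U$ and annihilates the all-ones vector. The second annihilates all of $U$. Hence $Y$ has zero row sums, and

$$\Delta_Yf=fY\in U\quad\text{for every }f\in U. \tag{3}$$

Expanding the squares gives

$$Y=\sum_{j=0}^{h-1}\kappa_jF_j-\sum_{j=0}^h\gamma_jM_j, \tag{4}$$

where

$$F_j=\varphi_j\otimes\varphi_{j+1}+\varphi_{j+1}\otimes\varphi_j,$$

$$M_j=\varphi_j\otimes\theta_j+\theta_j\otimes\varphi_j-\theta_j^{\otimes2}+2m_j\sum_{x\in R_{j-1}\cup R_j}\xi_x^{\otimes2}.$$

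Call a pair of distinct vertices *proper* if they do not lie in a common plateau. Only proper pairs contribute to $\Delta_Yf$ when $f\in U$.

**Lemma 1.** *We have $Y(x,y)\ge0$ for every proper pair. If $1\le j\le h-2$, $x\in P_j$ and $y\in P_{j+1}$, then $Y(x,y)\ge1/(2s_jm_jm_{j+1})$.*

*Proof.* We claim that on proper pairs

$$M_j\le\frac{2\nu_{j-1}}{m_{j-1}}F_{j-1}+\frac{2\nu_j}{m_{j+1}}F_j, \tag{5}$$

where terms with an index out of range are omitted. There are three cases.

*Both vertices lie on ramps.* Then $M_j(x,y)=0$.

*The vertex $x$ lies on a ramp and $y\in P_i$.* The entry is zero unless $x\in R_{j-1}\cup R_j$, in which case

$$M_j(x,y)=\varphi_j(x)\theta_j(y)-2m_j\varphi_i(x)/m_i.$$

For $i=j$ this is nonpositive, since $\theta_j(y)\le2$. For $i=j+1$ it is at most $\varphi_j(x)\nu_j/m_{j+1}$, and $F_j(x,y)=\varphi_j(x)$. The case $i=j-1$ is the same with $F_{j-1}$. For other $i$ the entry is zero.

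*The vertices lie in different plateaus.* If $x\in P_j$ and $y\in P_{j+1}$, then $F_j(x,y)=1$ and

$$M_j(x,y)=\theta_j(y)(1-\theta_j(x))+\frac{2\nu_j}{m_{j+1}}\le\frac{2\nu_j}{m_{j+1}}.$$

The pair $P_j,P_{j-1}$ is handled in the same way. For any other two plateaus, only the nonpositive term $-\theta_j^{\otimes2}$ can contribute. This proves (5).

By (4) and (5), on proper pairs we have $Y\ge\sum_j\kappa_j'F_j$, where

$$\kappa_j'=\kappa_j-2\nu_j\Big(\frac{\gamma_j}{m_{j+1}}+\frac{\gamma_{j+1}}{m_j}\Big).$$

For $j=0$ and $j=h-1$ we have $\nu_j=0$, so $\kappa_j'>0$. For the other $j$ we have $c_{j\pm1}\le2c_j$, so $\gamma_j\le3c_j/m_j^2$ and $\gamma_{j+1}\le3c_j/m_{j+1}^2$. Using (2) and $s_j/m_j+s_j/m_{j+1}\le3/K$, we obtain

$$\kappa_j'\ge\frac{c_j}{m_jm_{j+1}}\Big[\Big(1+\frac3{2K}\Big)^{-2}-\frac9{2K}\Big]\ge\frac{c_j}{2m_jm_{j+1}}.$$

Both assertions follow, since each $F_j$ is nonnegative. □

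We can now specify the weights.

> **Switch**$(\ell)$:
>
> 1. Give each proper pair the weight $Y(x,y)$, and every other pair weight zero.
> 2. For each $j$ with $1\le j\le h-2$:
>    - (a) subtract $4\beta/(s_jm_jm_{j+1})$ from each pair in $P_j^+\times P_{j+1}^-$;
>    - (b) add $\beta$ between consecutive vertices of $R_j$;
>    - (c) add $4\beta/m_j$ between $x_{j,1}$ and each vertex of $P_j^+$, and add $4\beta/m_{j+1}$ between $x_{j,s_j}$ and each vertex of $P_{j+1}^-$.
> 3. For $0<j<h$ with $j\ne J$, add a cycle of edges of weight $\beta$ through $P_j$.
> 4. For $w^{\rm on}$, add one such cycle through $P_J$, visiting all of $P_J^-$ and then all of $P_J^+$. For $w^{\rm off}$, add one cycle through $P_J^-$ and another through $P_J^+$.

**Proof of Theorem 1.** The weights are nonnegative by Lemma 1, since $4\beta<1/2$.

*Property 1.* Only step 4 depends on the state, and in either state it adds $2\beta$ to each row sum in $P_J$. Let $f\in U$. After step 1 we have $\Delta_wf=\Delta_Yf$, which lies in $U$ by (3). Steps 3 and 4 do not change this vector, because $f$ is constant on plateaus.

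For step 2, let $g$ be the increment of $f$ between consecutive vertices of $R_j$. The increment from $P_j$ to $x_{j,1}$ is $g/2$, and from $P_j$ to $P_{j+1}$ it is $s_jg$. The change in $\Delta_wf$ is $\beta g-\beta g=0$ at an interior ramp vertex, and $\beta g-2\beta(g/2)=0$ at $x_{j,1}$. At a vertex of $P_j^+$ it is

$$\frac{4\beta}{m_j}\cdot\frac g2-\frac{m_{j+1}}2\cdot\frac{4\beta}{s_jm_jm_{j+1}}\cdot s_jg=0.$$

The other end of the ramp is symmetric.

*Property 2.* We bound the weights from step 1 using (4), with implicit constants independent of $K$. The matrices $M_0$ and $M_h$ are diagonal. The only term that joins the door $P_0$ to other vertices is $\kappa_0F_0$. It gives weight $\beta\varphi_1(y)/\mu_1=O(1/K)$ to each $y$, for a total of $\beta$. The other door is similar.

Each remaining term of index $i$ has coefficient $O(1/(K^2s_i^3))$, and its matrix has entries $O(1)$ on proper pairs. It is supported on the $O(Ks_i)$ vertices in pieces of index $i-1$, $i$ and $i+1$. So for any $x\in P_j\cup R_j$ other than a door,

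$$\text{the row sum at }x\text{ after step 1 is }O\big(1/(Ks_j^2)\big). \tag{6}$$

Later steps add $2\beta$ or $3\beta$ at a ramp vertex, and $2\beta+O(1/K)$ at a plateau vertex other than a door. Step 2(a) removes only weight that came from step 1. Property 2 follows once $K$ is a large enough constant.

*Property 3.* Consider the sequence

$$P_0,\ P_1,\ x_{1,1},\dots,x_{1,s_1},\ P_2,\ \dots,\ x_{J-1,s_{J-1}},\ P_J^-.$$

Consecutive members are joined by weight at least $\beta/2$; for the first two the weight is $\beta m_1/\mu_1$. Each member with more than one vertex is connected by edges of weight $\beta$. Hence $Q^-$ is firm, and so is $Q^+$ by the same argument. In the on state, the cycle through $P_J$ joins the two halves, so $Q$ is firm.

In the off state, only weights from step 1 cross between the halves, and none of the crossing pairs contains a door. These weights join pieces whose indices differ by at most two. So only the $O(\ell)$ vertices with index within two of $J$ are involved, and (6) bounds the total by $O(1/\ell)$.

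Property 4 is a count of denominators, given in the Appendix. □

## 4 Graphs built from switches

Take $H$ from Proposition 3, orient its edges, and fix an integer $L\ge\ell$. We build a weighted graph and then remove the weights.

> **Assemble**$(H,\ell,L)$:
>
> 1. Create a *hub* $(a,i)$ for each $a\in V(H)$ and $i\in\mathbb Z_2$.
> 2. For each oriented edge $e=aa'$ and all $i,i'\in\mathbb Z_2$, create a *wire* $(e,i,i')$. It consists of a switch, a path from $(a,i)$ to the door $P_0$, and a path from $(a',i')$ to the door $P_h$. Each path has $L$ new interior vertices. Its edge into the door has weight $1$, and its other edges have weight $\beta$.
> 3. Set each switch on or off. Choose diagonal weights $w(x,x)$ so that every row sum is $1+\beta$.
> 4. Replace each vertex $x$ by a *cloud* $\{x\}\times\mathbb Z_B$. For $x\ne y$, join $(x,k)$ to $(y,k')$ if $(k+k')\bmod B<Bw(x,y)$. Join $(x,k)$ to $(x,k\pm j)$ for $1\le j\le Bw(x,x)/2$.

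Each hub meets six wires. By Theorem 1, the diagonal weight is zero at the ends of an edge of weight $1$, and lies in $[1-5\beta,1-\beta]$ elsewhere. All weights are even multiples of $1/B$. Step 4 therefore gives a simple graph in which each vertex of cloud $x$ has exactly $Bw(x,y)$ neighbors in cloud $y$. It is regular of degree $d=(1+\beta)B$ and has $n=\Theta(NLB)$ vertices. We use the words switch and wire also for the corresponding unions of clouds.

**Lemma 2.** *The vectors $\mathrm{pr}_\alpha(\chi_v)$ do not depend on the states of the switches that do not contain $v$. In each such switch, they are constant on the union of the clouds of $P_J$.*

*Proof.* Call a vector $f$ *smooth* on a switch if there is a $g\in U$ with $f(x,k)=g(x)$ throughout that switch. Changing the state alters only edges among the clouds of $P_J$, and preserves degrees. If $f$ is smooth on the switch, it is constant on those clouds, so $fA$ is unchanged at every vertex of the graph.

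Moreover, for $x\in Q$ we have

$$(fA)(x,k)=d\,g(x)+B\,\Delta_wg(x)+\zeta(x),$$

where $w$ denotes the switch weights and $\zeta$ accounts for edges leaving the switch. The function $\zeta$ vanishes except at the doors. The cloud of a door $x$ is completely joined to one outside cloud $y$, so $\zeta(x)=\sum_{k'}f(y,k')-Bg(x)$, which does not depend on $k$. The door indicators lie in $U$, so $\zeta\in U$. By Theorem 1, $fA$ is smooth on the switch.

The vector $\chi_v$ is zero, and hence smooth, on every switch not containing $v$. By induction, $\chi_vW^t$ is smooth on all these switches and independent of their states. Now apply (1). □

Cuts, in contrast, depend strongly on the states. The *territory* of a hub consists of the clouds of the hub, of its six paths, and of the six half-switches $Q^\pm$ at their ends. The territories partition $V$, and each has $\Theta(LB)$ vertices. For a set $X$ of hubs, let $V(X)$ be the union of their territories. The *hub graph* has the hubs as its vertices, with one edge for each wire that is on.

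**Lemma 3.** *Let $S\subseteq V$, let $b=|\partial(S)|/B^2$, and let $X$ be the set of hubs that have more than half of their cloud in $S$. Then $O(b)$ edges of the hub graph leave $X$, and $|S\triangle V(X)|=O(bLB)$.*

*Proof.* Any two vertices of a cloud have at least $B/2$ common neighbors. Indeed, either the cloud is completely joined to another cloud, or it induces a graph of degree at least $3B/4$.

Let $t_x$ be the size of the smaller part into which $S$ divides cloud $x$. Count the two-edge paths whose ends lie in one cloud, with exactly one end in $S$. There are at least $\sum_xt_xB^2/4$ of them. Each uses an edge of $\partial(S)$, and each such edge lies on at most $2B$ of them. Hence $\sum_xt_x\le8bB$.

Let $\hat S$ be the union of the clouds that have more than half of their vertices in $S$. Then $|S\triangle\hat S|\le8bB$, and

$$|\partial(\hat S)|\le bB^2+8bBd\le10bB^2.$$

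So $\hat S$ corresponds to a cut of weight at most $10b$ in the weighted graph. In that graph every territory is firm, and so is every on wire together with its two hubs. The cut can therefore split only $O(b)$ territories, and can separate the ends of only $O(b)$ on wires. Finally, $\hat S$ agrees with $V(X)$ outside the split territories. □

**Corollary 1.** *If the hub graph has expansion $1/72$, then the assembled graph has conductance $\Omega(1/L)$.*

*Proof.* In Lemma 3, either $X$ or its complement has $O(b)$ hubs. So $S$ or its complement has volume $O(bLBd)=O(L|\partial(S)|)$. □

For $\eta:E(H)\to\mathbb Z_2$, let $G_\eta$ be the graph in which wire $(e,i,i')$ is on exactly when $i+i'=\eta(e)$. Its hub graph is $H_\eta$.

For $\sigma:V(H)\to\mathbb Z_2$, put $\eta_\sigma(aa')=\sigma(a)+\sigma(a')$. Define the *flip* $\tau_\sigma$ by

$$(a,i)\mapsto(a,i+\sigma(a)),\qquad (aa',i,i')\mapsto(aa',\,i+\sigma(a),\,i'+\sigma(a')),$$

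keeping positions within wires and clouds fixed. It is an involution of $V$ and an isomorphism from $G_0$ to $G_{\eta_\sigma}$.

## 5 Equal PageRank vectors and unequal conductance

We now compare the trivial lift with an expanding one.

**Theorem 2.** *Let $0<\Phi\le\delta\le1$ and $N\in\{6,12,24,\dots\}$. There are simple $d$-regular graphs $G$ and $G'$ on a common set of $n=\Theta(N\delta^3/\Phi^4)$ vertices, with $d=\Theta((\delta/\Phi)^{7/2})$, that satisfy the following.*

1. *The graph $G$ has a set $C$ with $|C|=n/2$ and $\Phi(C)\le\Phi$, while $\Phi_{G'}=\Omega(\sqrt{\delta\Phi})$.*
2. *For all but at most $\delta n$ vertices $v$, the vector $\mathrm{pr}_\alpha(\chi_v)$ is the same in $G$ and $G'$ for every $\alpha$.*
3. *There is a permutation $\pi$ of $V$ such that, for every $v$ and $\alpha$, the Lovász–Simonovits curve of $\mathrm{pr}_\alpha(\chi_v)$ in $G'$ equals that of $\mathrm{pr}_\alpha(\chi_{\pi(v)})$ in $G$.*

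**Proof of Theorem 2.** Let $\ell$ be the least power of two that is at least $4\sqrt{\delta/\Phi}$. Let $L=\lceil K_1\ell/\delta\rceil$ for a large constant $K_1$. This gives the stated values of $n$ and $d$, and $1/L=\Theta(\sqrt{\delta\Phi})$. Take $G=G_0$ and $G'=G_{\eta^*}$.

Let $C$ be the union of the territories of the hubs $(a,0)$. Flipping every vertex of $H$ exchanges $C$ with its complement, so $|C|=n/2$. In $G$, the edges leaving $C$ lie in the $3N$ off switches, and each of these contributes $O(B^2/\ell)$ edges. Hence

$$\Phi(C)=O\Big(\frac1{L\ell}\Big)=O\Big(\frac{\Phi}{K_1}\Big),$$

which is at most $\Phi$ for large $K_1$. The bound on $\Phi_{G'}$ follows from Proposition 3 and Corollary 1.

The fraction of vertices lying in switches is at most $|Q|/(2L)$, which is at most $\delta$ for large $K_1$. Lemma 2 gives property 2 for all the other vertices.

For property 3, suppose that $v$ lies in a switch over an oriented edge $e=aa'$ with $\eta^*(e)=1$. Let $\sigma$ be the indicator of $a$, and put $\pi(v)=\tau_\sigma(v)$. Let $\pi$ fix all other vertices. This is a permutation, because $\tau_\sigma$ permutes the four switches over $e$.

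For a vertex fixed by $\pi$, the PageRank vectors in $G$ and $G'$ agree by Lemma 2. For a moved vertex $v$, its switch has the same state in $G'$ and $G_{\eta_\sigma}$, so its vectors agree in those two graphs. The isomorphism $\tau_\sigma$ shows that they are rearrangements of the vectors of $\pi(v)$ in $G$. □

The mixing theorem of [1] deduces a sparse cut from the height of a Lovász–Simonovits curve. Property 3, with $\delta=1$, shows that even the whole collection of these curves, over all starting vertices and teleport probabilities, can fail to imply a cut of conductance $o(\sqrt\Phi)$.

The dependence on $\delta$ is best possible. The proof combines an orthogonal projection with the standard random threshold argument.

**Theorem 3.** *Let $G$ and $G'$ have the same vertices and degrees, and the same vectors $\mathrm{pr}_\alpha(\chi_v)$ for all $\alpha$ and all $v\notin Z$. Suppose that $0<\mathrm{vol}(C)\le\mathrm{vol}(V)/2$ and $\mathrm{vol}(Z)\le\rho\,\mathrm{vol}(C)$, where $\rho\le1/2$. If $C$ has conductance $\Phi$ in $G$, then some set $C'$ with $C'\triangle C\subseteq Z$ has conductance at most $2\sqrt{\Phi(\Phi+\rho)}$ in $G'$.*

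**Proof of Theorem 3.** Let $\mathcal K$ be the span of the vectors $\chi_vW^t$ with $v\notin Z$ and $t\ge0$. By Proposition 1, the walk matrices $W$ and $W'$ agree on $\mathcal K$ and preserve it. Both are self-adjoint for the inner product $\langle p,q\rangle_D=\sum_up(u)q(u)/d(u)$. For any $f$,

$$2\langle fD,\,fD(I-W)\rangle_D=\sum_{uv\in E(G)}(f(u)-f(v))^2, \tag{7}$$

and likewise for $G'$.

Let $fD$ be the orthogonal projection of $\chi_CD$ onto $\mathcal K$. Projecting onto an invariant subspace cannot increase the positive semidefinite form (7), and the forms of the two graphs agree on $\mathcal K$. Thus

$$\sum_{uv\in E(G')}(f(u)-f(v))^2\le|\partial_G(C)|.$$

Since $\chi_v\in\mathcal K$ for $v\notin Z$, we have $f=\chi_C$ outside $Z$. The graphs have the same edges outside $Z$, because $\chi_vW=\chi_vW'$ there. So at most $|\partial_G(C)|+\mathrm{vol}(Z)$ terms of the last sum are nonzero, and Cauchy–Schwarz gives

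$$\sum_{uv\in E(G')}|f(u)-f(v)|\le\sqrt{\Phi(\Phi+\rho)}\,\mathrm{vol}(C).$$

The left side bounds the average boundary size in $G'$ of the set $\{u:f(u)>t\}$, for $t$ uniform in $(0,1)$. Each such set agrees with $C$ outside $Z$, so it and its complement have volume at least $\mathrm{vol}(C)/2$. Take $C'$ to be one with the smallest boundary. □

For regular graphs and a bisection $C$, an exceptional fraction $\delta$ corresponds to $\rho=2\delta$. Theorems 2 and 3 therefore match whenever $\Phi\le\delta\le1/4$.

## 6 Cuts from many PageRank vectors

Theorem 2 leaves open whether an algorithm could succeed by starting from the exceptional vertices. In this section we show that it would need very many of them. Let $G=G_0$ and $C$ be as in Theorem 2 with $\delta=1$, so that

$$\Phi(C)\le\Phi,\qquad 1/L=\Theta(\sqrt\Phi),\qquad LB=\Theta(\Phi^{-4}),\qquad N=\Theta(\Phi^4n).$$

In the first result, the starting vertices may be chosen with full knowledge of $G$ and $C$.

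**Theorem 4.** *Let $T$ be any set of at most $N$ vertices of $G$.*

1. *There is a simple $d$-regular graph $G_T$ on $V$, of conductance $\Omega(\sqrt\Phi)$, in which $\mathrm{pr}_\alpha(s)$ is the same as in $G$ for every $\alpha$ and every real vector $s$ supported on $T$.*
2. *Every nonempty proper subset of $V$ determined by $T$ has conductance $\Omega(\sqrt\Phi)$ in $G$.*
3. *Every set $S$ determined by $T$ satisfies $\big|\,|S\cap C|-|S\setminus C|\,\big|=O(|T|/\Phi^4)$.*

**Proof of Theorem 4.** Obtain $G_T$ from $G$ by turning on every switch that is disjoint from $T$. The PageRank vectors agree by Lemma 2 and linearity. The hub graph of $G_T$ consists of two copies of $H$ and at least $2N$ cross edges, with at most three cross edges at each hub.

Let $X$ be a set of at most $N$ hubs, with parts $X_0$ and $X_1$ in the two copies. Number the copies so that $|X_0|\ge|X_1|$. If $|X_0|\le3N/4$, then the number of edges leaving $X$ inside copy $0$ is at least

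$$\tfrac1{12}\min(|X_0|,N-|X_0|)\ge|X_0|/36\ge|X|/72.$$

Otherwise, fewer than $N/4$ hubs of copy $0$ lie outside $X$, and fewer than $N/4$ hubs of copy $1$ lie inside it. At least $2N-3N/2\ge|X|/2$ cross edges then leave $X$. Corollary 1 proves part 1.

By Lemma 2, a set determined by $T$ contains all or none of the vertices over $P_J$ in each switch disjoint from $T$. These are the only places where $G$ and $G_T$ differ. The set therefore has the same boundary in both graphs, and part 2 follows from part 1.

For part 3, each $v\in T$ lies either in a hub cloud over a vertex $a$, or in a wire over an edge $aa'$. Let $\Gamma$ consist of all these vertices $a$ and $a'$, so that $|\Gamma|\le2|T|$. Let $\sigma$ be $0$ on $\Gamma$ and $1$ elsewhere. Then $\tau_\sigma$ fixes $T$ pointwise, and the switches meeting $T$ have the same states in $G$ and $G_{\eta_\sigma}$. Applying the isomorphism $\tau_\sigma$ and then Lemma 2, we find that in $G$

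$$\mathrm{pr}_\alpha(\chi_v)(u)=\mathrm{pr}_\alpha(\chi_v)(\tau_\sigma u)\qquad\text{for all }v\in T,\ u\in V.$$

So $S$ is invariant under $\tau_\sigma$. For $a\notin\Gamma$, it follows that $S$ has equally many vertices in the territories of $(a,0)$ and $(a,1)$. The remaining territories contain $O(|T|LB)$ vertices. □

Definition 1 does not allow a rounding rule to break ties or to use vertex names. The next result removes this restriction.

**Definition 2.** *A PageRank algorithm is given the vertex set and the degrees. It may query a vertex $v$, and then receives $\mathrm{pr}_\alpha(\chi_v)$ exactly for every $\alpha$. It has no other access to the graph. It may be randomized and adaptive, its computation is unrestricted, and its output is a list of sets.*

A sweep with any tie-breaking rule available to the algorithm fits this model: the algorithm lists all the sweep sets and is credited with the best one.

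**Theorem 5.** *There is an absolute constant $c>0$ for which the following holds. Choose $\sigma:V(H)\to\mathbb Z_2$ uniformly, and run a PageRank algorithm on $G_{\eta_\sigma}$, which is isomorphic to $G$. If the algorithm makes at most $r$ queries and lists at most $q$ sets, then it lists a set of conductance at most $c\sqrt\Phi$ with probability at most $q\,2^{\,r+1-N/2}$.*

**Proof of Theorem 5.** We first show that a fixed set $S$ succeeds for few values of $\sigma$. Let $n_S=\min(|S|,n-|S|)>0$. Let $X$ be the set of hubs from Lemma 3, which depends only on $S$. Suppose that $\Phi(S)\le c\sqrt\Phi$ in $G_{\eta_\sigma}$. Then

$$b=\frac{|\partial(S)|}{B^2}=O\Big(\frac{c\,n_S}{LB}\Big)=O(cN).$$

The hub graph consists of two copies of $H$, on the sheets $\{(a,\sigma(a))\}$ and $\{(a,\sigma(a)+1)\}$. By Lemma 3 and the expansion of $H$, the set $X$ differs in $O(b)$ hubs from a union $X'$ of sheets. Consequently,

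$$|X\triangle X'|=O(cN),\qquad |S\triangle V(X')|=O(c\,n_S).$$

For small enough $c$, the first quantity is at most $N/10$ and the second is less than $n_S$. The second bound shows that $X'$ is exactly one sheet. The first then shows that $\sigma$ or $\sigma+1$ is within Hamming distance $N/10$ of the indicator of $\{a:(a,1)\in X\}$. The number of such $\sigma$ is at most

$$2\sum_{i\le N/10}\binom Ni\le2^{1+N/2}.$$

Now fix the algorithm's random choices. By Lemma 2, a query has at most two possible answers as $\sigma$ varies. So the algorithm can produce at most $2^r$ different lists, containing at most $q2^r$ sets in all. It succeeds for at most $q2^{r+1+N/2}$ of the $2^N$ values of $\sigma$. Averaging over its random choices completes the proof. □

In particular, $N/8$ queries and $2^{N/8}$ candidate sets give success probability at most $2^{1-N/4}$. Choosing the parameters so that $\Phi=\Theta(n^{-\gamma/4})$ gives the approximation ratio $\Omega(n^{\gamma/8})$ stated in the introduction.

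## 7 The limits of PageRank partitioning

Proposition 2 and Theorem 4 identify the worst-case quality of a cut determined by PageRank vectors. It is $\Theta(\sqrt\Phi)$ with one optimally chosen starting vertex, and it is still $\Theta(\sqrt\Phi)$ with $c\Phi^4n$ of them. The table compares the scope of our lower bound with earlier ones.

| Lower bound | Vectors available | Rounding allowed |
|---|---|---|
| Zhu–Lattanzi–Mirrokni [16] | one PageRank vector | sweep |
| Chan–Kwok–Lau [4] | diffusions from one vertex | small level sets |
| Gunluk–Oliveira [9] | an orthonormal eigenbasis | a sweep over each vector |
| Theorem 5 | all PageRank vectors of $c\Phi^4n$ vertices | arbitrary |

An exact PageRank vector is $\epsilon$-approximate in the sense of [1] for every $\epsilon$. Theorem 5 therefore also covers algorithms that call an approximate solver and rely only on that guarantee. It does not cover algorithms that exploit the particular residual left by the push procedure, or that go on to run flows or nonlinear diffusions on the graph. Some such restriction is necessary, since multicommodity flow finds a cut of conductance $O(\Phi_G\log n)$ [12].

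The degree of our graphs is independent of $N$ but grows polynomially in $1/\Phi$. We do not know whether an exact switch exists with absolutely bounded degree, and we have not tried to optimize the exponent in $\Phi^4n$.

## 8 Appendix

**Proof of Proposition 2.** Let $1=\lambda_1>\lambda_2>\cdots$ be the distinct eigenvalues of $W$, with spectral projections $E_i$. By (1),

$$\mathrm{pr}_\alpha(\chi_v)=\sum_i\frac{\alpha}{1-(1-\alpha)\lambda_i}\,\chi_vE_i.$$

The coefficients are linearly independent functions of $\alpha$, as one sees by dividing by $\alpha$, expanding in powers of $1-\alpha$, and using the Vandermonde determinant. So each $\chi_vE_i$ is a linear combination of PageRank vectors started at $v$.

Choose $v$ with $p=\chi_vE_2\ne0$. The threshold sets of $p(u)/d(u)$ are determined by $\{v\}$. Let $\lambda$ be the second smallest eigenvalue of the normalized Laplacian. Cheeger's inequality in its sweep form [5, Chapter 2] states that one of these sets has conductance at most $\sqrt{2\lambda}$, and that $\lambda\le2\Phi_G$. □

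**Proof of property 4 in Theorem 1.** Each $s_j$ divides $\ell$, and each $m_j$ divides $K\ell$. The ratios $\mu_j/s_j$ belong to a fixed finite set of positive rationals. Hence $\kappa_j$ and $\gamma_j$ are multiples of $1/(K_2\ell^3)$ for a constant integer $K_2$.

The values of $\varphi_j$ are multiples of $1/(2\ell)$. The identities

$$\sum_{i=1}^s\frac{2i-1}{2s}=\frac s2,\qquad \sum_{i=1}^s\Big(\frac{2i-1}{2s}\Big)^2=\frac{4s^2-1}{12s}$$

show that each $\langle\varphi_i,\varphi_j\rangle$ is a multiple of $1/(12\ell)$. So all entries of $\varphi_j$, $\theta_j$ and $\xi_x$ are multiples of $1/(12K\ell^2)$. By (4), the entries of $Y$ are multiples of $1/(144K^2K_2\ell^7)$. The weights added or subtracted in steps 2–4 of **Switch**, and $\beta$ itself, are multiples of $1/(32K^2\ell^3)$. We may therefore take $B=576K^2K_2\ell^7$. □
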